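\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newcommand{\Lf}{L_{ff}}
\newcommand{\Rnf}{R_{NF}}
\newcommand{\lev}[1]{\mathrm{lev}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Exchange Argument for Selecting Two Noise-Free Leaders in Perfect $M$-ary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of two noise-free leaders in a noisy consensus network whose graph is a perfect $M$-ary tree with unit edge weights. Patterson, Yi, and Zhang found optimal locations and the optimal coherence for all $M \geq 2$ and all heights $h \geq 4$. We give a short, self-contained proof of their result. In a tree, the benefit of a second leader is an average over the edges of the path between the leaders, and at an optimum, the last term cannot be below this average. This observation leaves two candidate placements when $M \geq 3$ and at most six when $M=2$. The proof identifies all optimal pairs for every height $h \geq 1$. In particular, it shows that the binary tree of height four has a second kind of optimal pair.
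\end{abstract}

\section{Introduction}
In a leader-follower consensus network, a few nodes hold a reference value, and the others try to track it by comparing states with their neighbors. When the followers are perturbed by noise, the tracking error is commonly measured by their total steady-state variance, called the \emph{coherence}. Its value depends on where the leaders are, and there are few families of graphs for which the best locations are known explicitly.

One such family is the perfect $M$-ary trees with unit edge weights and two noise-free leaders. For height $h \geq 4$, Patterson, Yi, and Zhang~\cite[Thms.~12--14]{PYZ17} showed that it is optimal to place the leaders at two grandchildren of the root, in different branches, if $M=2$; at two children of the root if $M=3$; and at the root and one of its children if $M \geq 4$. They also gave the resulting coherence. We regard this as the main theorem of~\cite{PYZ17}, and its proof fills both appendices of that paper. The proof has three stages. A node-pairing argument shows that the root lies between the leaders. A closed form for the coherence is then derived for leaders of arbitrary depth. Finally, this closed form is minimized using first and second derivatives, separately for $M=2$, $M=3$, and $M \geq 4$. We are not aware of another proof.

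In this work, we replace these stages with one inequality. We fix the shallower leader of an optimal pair and compare the deeper leader with two alternatives, its own parent and a child of the root. The inequality that results bounds the depths of both leaders and puts the root between them, for all $M$ at once. It then remains to compare at most six placements, whose costs differ by linear functions of a subtree size. The argument also covers $h \leq 3$, and it detects a tie at $M=2$, $h=4$, that is not recorded in~\cite{PYZ17}. We do not revisit the results of that paper on cycles, paths, or noise-corrupted leaders.

Leader selection for coherence was introduced by Patterson and Bamieh~\cite{PB10}. The interpretation of the variances as effective resistances appears in~\cite{BH06,PYZ17}, and we share with~\cite{PYZ17} the series-parallel computation of the resistance from a node to two leaders in a tree. For general graphs, Fitch and Leonard~\cite{FL16a} express the coherence through a joint centrality of the leaders, and in~\cite{FL16b}, they outline a distributed algorithm for choosing two leaders in a tree. Li et al.~\cite[Sec.~6]{LPSYZ18} give a matrix formula for the benefit of one more leader; our Lemma~\ref{gain.lem} is an explicit form of it for a second leader in a tree. Exchanging a leader with a follower is used as an algorithmic step by Lin et al.~\cite{LFJ14}. What we add is the reading of the benefit as an average, the optimality condition that follows from it (Lemma~\ref{exchange.lem}), and the use of this condition to locate the leaders (Lemma~\ref{types.lem}).

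Section~\ref{model.sec} states the model and the problem. Section~\ref{resistance.sec} derives the optimality condition for arbitrary trees with unit weights, and Section~\ref{analysis.sec} applies it to perfect $M$-ary trees. Section~\ref{example.sec} checks the tie by a direct computation, and Section~\ref{conclusion.sec} concludes.

\section{System Model and Problem Formulation} \label{model.sec}
The network is an undirected tree $T=(V,E)$ with $n \geq 3$ nodes, unit edge weights, and Laplacian $L$. We write $d_{uv}$ for the graph distance between $u$ and $v$. The nodes in a nonempty set $S \subset V$ are \emph{noise-free leaders}, whose states are held at the reference value $0$. The states of the other nodes obey
\[
\dot{\mathbf{x}}_f = -\Lf \mathbf{x}_f + \mathbf{w},
\]
where $\Lf$ is the positive definite matrix obtained by deleting the rows and columns of $L$ indexed by $S$, and $\mathbf{w}$ is a vector of independent, unit-intensity white noise processes. The steady-state covariance $\Sigma$ solves $\Lf \Sigma + \Sigma \Lf = I$, so $\Sigma = \frac{1}{2}\Lf^{-1}$, and the coherence is~\cite{PB10}
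\[
\Rnf(S) = \tfrac{1}{2}\,\mathbf{tr}\big(\Lf^{-1}\big).
\]
As in~\cite{PYZ17}, we set $\Omega(S) = 2\Rnf(S)$. We call $S$ \emph{optimal} if it minimizes $\Omega(S)$ subject to $1 \leq |S| \leq 2$.

\section{Resistance Distance in Trees} \label{resistance.sec}
Replace each edge by a unit resistor, ground the nodes of $S$, and inject a unit current at a node $u$. The potential at $u$ is the \emph{resistance distance} $r(u,S)$, which is $0$ for $u \in S$. For $u \notin S$, Kirchhoff's equations for the follower potentials are $\Lf \mathbf{v} = \mathbf{e}_u$, so $r(u,S) = \Lf^{-1}(u,u)$. Hence,
\begin{equation} \label{sum.eq}
\Omega(S) = \sum_{u \in V} r(u,S).
\end{equation}
The only other electrical facts we use are the series and parallel laws~\cite{DS84}: resistances $p$ and $q$ combine to $p+q$ in series and to $pq/(p+q)$ in parallel.

\subsection{The Gain from a Second Leader}
We define the \emph{gain} from adding leader $y$ to leader $x$ as
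\[
g(x,y) = \Omega(\{x\}) - \Omega(\{x,y\}),
\]
so that $g(x,x)=0$.

\begin{lemma} \label{gain.lem}
Let $x \neq y$ and $d = d_{xy}$. Number the edges of the path from $x$ to $y$ in order, and let $m_k$ be the number of nodes that the $k^{th}$ edge separates from $x$. Then,
\begin{equation} \label{gain.eq}
g(x,y) = \frac{1}{d} \sum_{k=1}^{d} (2k-1)\, m_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a node $u$, and let $p$ be the distance from $x$ to the node of the path that is closest to $u$. Branches that contain neither $u$ nor a leader carry no current. Thus, $r(u,\{x\}) = d_{ux}$. When $y$ is also grounded, the current crosses $d_{ux}-p$ edges to reach the path and then divides between resistances $p$ and $d-p$, so
\begin{equation} \label{sp.eq}
r(u,\{x,y\}) = (d_{ux}-p) + \frac{p(d-p)}{d} = d_{ux} - \frac{p^2}{d}.
\end{equation}
By (\ref{sum.eq}), node $u$ contributes $p^2/d = \frac{1}{d}\sum_{k=1}^{p}(2k-1)$ to $g(x,y)$. Since $k \leq p$ exactly when the $k^{th}$ edge separates $u$ from $x$, summing over $u$ gives (\ref{gain.eq}).
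\end{IEEEproof}

The gain (\ref{gain.eq}) is positive, so every optimal set has two elements.

\subsection{An Exchange Inequality}
For $x \neq y$, let $m(x,y)$ be the number of nodes whose path to $x$ contains $y$, including $y$ itself. This is the last count, $m_d$, in (\ref{gain.eq}).

\begin{lemma} \label{exchange.lem}
If $\{x,y\}$ is optimal, then for every $z \neq x$,
\begin{equation} \label{exchange.eq}
d_{xz}\, m(x,z) \leq (2d_{xy}-1)\, m(x,y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $d=d_{xy}$, and let $y'$ be the neighbor of $y$ on the path to $x$. Splitting off the last term of (\ref{gain.eq}) gives
\[
d\, g(x,y) = (d-1)\, g(x,y') + (2d-1)\, m(x,y).
\]
By optimality, $g(x,y') \leq g(x,y)$, and therefore $g(x,y) \leq (2d-1)\,m(x,y)$.

In the formula (\ref{gain.eq}) for $g(x,z)$, every count is at least $m(x,z)$, and the coefficients $2k-1$ sum to $d_{xz}^2$. Therefore, $d_{xz}\,m(x,z) \leq g(x,z)$. Optimality also gives $g(x,z) \leq g(x,y)$, and (\ref{exchange.eq}) follows.
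\end{IEEEproof}

\section{Leader Selection Analysis} \label{analysis.sec}
From now on, $T$ is the perfect $M$-ary tree with root $\rho$ and height $h$, where $M \geq 2$ and $h \geq 1$. The level of a node $u$ is $\lev{u} = d_{u\rho}$. Each node at a level below $h$ has $M$ children, and the nodes at level $h$ are leaves. Let $s_i$ be the size of the subtree rooted at a node of level $i$, so that
\begin{equation} \label{sizes.eq}
s_0 = n, \qquad s_i = M s_{i+1} + 1, \qquad s_h = 1.
\end{equation}
We say that a pair $\{x,y\}$ has \emph{type} $(a,b)$ if $a = \lev{x} \leq \lev{y} = b$ and the path from $x$ to $y$ contains the root. The latter condition is equivalent to $d_{xy} = a+b$.

\subsection{Candidate Leader Pairs}
The following lemma reduces the problem to a short list.

\begin{lemma} \label{types.lem}
If $M \geq 3$, every optimal pair has type $(0,1)$ or $(1,1)$. If $M=2$, every optimal pair has one of these types or one of the types $(0,2)$, $(0,3)$, $(1,2)$, $(2,2)$.
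\end{lemma}
\begin{IEEEproof}
Let $\{x,y\}$ be optimal, with $a=\lev{x} \leq \lev{y}=b$ and $d=d_{xy} \leq a+b$. If $b=1$, the type is $(0,1)$ or $(1,1)$, so we assume $b \geq 2$.

Since $x$ is not in the subtree rooted at $y$, we have $m(x,y)=s_b$. Let $z$ be a child of the root whose subtree does not contain $x$. Then, $d_{xz}=a+1$ and $m(x,z)=s_1$, and $s_1 > M^{b-1}s_b$ by (\ref{sizes.eq}). Lemma~\ref{exchange.lem} now gives
\begin{equation} \label{key.eq}
(a+1)\,M^{b-1} < 2d-1 \leq 2a+2b-1 .
\end{equation}
Because $aM^{b-1} \geq 2a$, it follows that $M^{b-1} < 2b-1$. This excludes $M \geq 3$, since $3^{b-1} \geq 2b-1$. It also excludes $b \geq 4$, since then $2^{b-1} \geq 2b$. Thus, $M=2$ and $b \in \{2,3\}$.

If $b=2$, then (\ref{key.eq}) gives $2a+2<2d-1$. Hence $d = a+2$, and the type is $(0,2)$, $(1,2)$, or $(2,2)$. If $b=3$, then (\ref{key.eq}) gives $4a+4<2a+5$. Hence $a=0$, and the type is $(0,3)$.
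\end{IEEEproof}

\subsection{Optimal Leader Pairs}
We now state the solution, starting with binary trees.

\begin{theorem} \label{binary.thm}
Let $M=2$. The optimal sets are exactly the pairs of type $(1,1)$ if $h \leq 2$, of type $(1,2)$ if $h=3$, of types $(1,2)$ and $(2,2)$ if $h=4$, and of type $(2,2)$ if $h \geq 5$. For $h \geq 4$, their coherence is
\begin{equation} \label{R2.eq}
\Rnf(S) = \frac{n+1}{2}\left(\log_2(n+1) - \frac{25}{8}\right) + \frac{7}{2}.
\end{equation}
\end{theorem}

\begin{theorem} \label{ternary.thm}
Let $M=3$. The optimal sets are exactly the pairs of type $(1,1)$ if $h \geq 2$, and of types $(0,1)$ and $(1,1)$ if $h=1$. Their coherence is
\begin{equation} \label{R3.eq}
\Rnf(S) = \frac{2n+1}{4}\big(\log_3(2n+1) - 2\big) + 1.
\end{equation}
\end{theorem}

\begin{theorem} \label{mary.thm}
Let $M \geq 4$. For every $h \geq 1$, the optimal sets are exactly the pairs of type $(0,1)$. Their coherence is
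\begin{align}
\Rnf(S) ={}& \frac{1}{2}\left(n+\frac{1}{M-1}\right)\log_M(nM-n+1) \nonumber \\
& - \frac{n(M^2+M-1)}{2M(M-1)} + \frac{1}{2M}. \label{RM.eq}
\end{align}
\end{theorem}

For $h \geq 4$, these statements contain Theorems~12--14 of~\cite{PYZ17}, with one qualification. If Theorem~12 there is read as saying that \emph{only} pairs of type $(2,2)$ are optimal, then it holds for $h \geq 5$ but fails for $h=4$. The optimality of type $(2,2)$ and the value (\ref{R2.eq}) are unaffected.

\begin{IEEEproof}[Proof of Theorems~\ref{binary.thm}--\ref{mary.thm}]
For a pair $\{x,y\}$ of type $(a,b)$, let $\Delta(a,b) = \Omega(\{\rho\}) - \Omega(\{x,y\})$. We must maximize $\Delta$ over the types in Lemma~\ref{types.lem}.

Moving a single leader from a node to its child at level $i$ brings it one step closer to $s_i$ nodes and one step farther from the rest. This increases $\Omega$ by $n-2s_i$, so
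\begin{equation} \label{delta.eq}
\Delta(a,b) = g(x,y) - \sum_{i=1}^{a}(n-2s_i).
\end{equation}
The gain is given by (\ref{gain.eq}) with
\[
(m_1,\ldots,m_{a+b}) = (n-s_a,\ldots,n-s_1,\; s_1,\ldots,s_b).
\]
In particular, $\Delta$ depends only on the type. We find that $\Delta(0,1)=s_1$ and $\Delta(1,1) = 3s_1 - n/2$. Since $n=Ms_1+1$,
\[
\Delta(1,1)-\Delta(0,1) = \frac{(4-M)s_1-1}{2}.
\]
This difference is negative if $M \geq 4$, zero if $M=3$ and $h=1$, and positive otherwise. This determines the optimal pairs when $M \geq 3$ or $h=1$.

For $M=2$ and $h \geq 2$, let $s = s_2 = 2^{h-1}-1$, so that $s_1=2s+1$ and $n=4s+3$. The sum in (\ref{delta.eq}) equals $0$, $1$, and $2s+4$ for $a=0$, $1$, and $2$, respectively. We obtain the following values, where type $(0,3)$ occurs only if $h \geq 3$:
\[
\begin{array}{c|l|c}
\text{type} & m_1,\ldots,m_{a+b} & \Delta \\ \hline
(0,1) & 2s+1 & 2s+1 \\
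(0,2) & 2s+1,\ s & (5s+1)/2 \\
(0,3) & 2s+1,\ s,\ (s-1)/2 & (5s-1)/2 \\
(1,1) & 2s+2,\ 2s+1 & (8s+3)/2 \\
(1,2) & 2s+2,\ 2s+1,\ s & (13s+2)/3 \\
(2,2) & 3s+3,\ 2s+2,\ 2s+1,\ s & (9s-1)/2
\end{array}
\]
The first three values are smaller than the fourth, and
\begin{align*}
\Delta(1,2)-\Delta(1,1) &= (2s-5)/6, \\
\Delta(2,2)-\Delta(1,2) &= (s-7)/6.
\end{align*}
We have $s=1,3,7$ for $h=2,3,4$, and $s \geq 15$ for $h \geq 5$, which gives the types listed in Theorem~\ref{binary.thm}.

To evaluate the coherence, let $N = M^{h+1} = (M-1)n+1$. Then,
\[
\Omega(\{\rho\}) = \sum_{i=1}^{h} iM^i = \frac{hN-(n-1)}{M-1} = \frac{N\log_M N - Mn}{M-1}.
\]
The maximum of $\Delta$ is $(9n-31)/8$ for $M=2$ and $h \geq 4$, it is $n/2-1$ for $M=3$, and it is $(n-1)/M$ for $M \geq 4$. Substituting these into $\Rnf = \frac{1}{2}\big(\Omega(\{\rho\})-\Delta\big)$ gives (\ref{R2.eq}), (\ref{R3.eq}), and (\ref{RM.eq}).
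\end{IEEEproof}

\section{Numerical Example} \label{example.sec}
We check the tie in the binary tree with $h=4$ and $n=31$ by summing the two terms in the middle of (\ref{sp.eq}) over all nodes. The depths in perfect binary trees of heights two and three sum to $10$ and $34$, respectively.

For type $(2,2)$, the distances to the path between the leaders sum to $10$ in the subtree of each leader and to $17$ in the subtree of each leader's sibling. The second term is $1$ for the root and $3/4$ for each of the $16$ nodes that meet the path at level one. Thus, $\Omega = 20+34+1+12 = 67$.

For type $(1,2)$, the distances to the path sum to $34$ and $10$ in the subtrees of the two leaders and to $17$ in the subtree of the deeper leader's sibling. The second term is $2/3$ for each of the nine nodes outside the leaders' subtrees. Thus, $\Omega = 34+10+17+6 = 67$.

Both placements have coherence $67/2$, in agreement with~(\ref{R2.eq}).

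\section{Conclusion} \label{conclusion.sec}
We have determined all optimal pairs of noise-free leaders in perfect $M$-ary trees with unit edge weights, using one exchange inequality and a comparison of at most six placements. The inequality explains why the leaders stay near the root however tall the tree is: the number of nodes behind a leader shrinks geometrically with its level, while the weight of this number in the gain grows only linearly. Lemmas~\ref{gain.lem} and~\ref{exchange.lem} hold in every tree with unit weights, so they may also be of use for less regular trees.

\end{document}
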